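# Scale Invariance Makes Fixed-Radius Zeroth-Order Tuning of Model Predictive Control Exact

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeroth-order policy optimization with a fixed sampling radius minimizes a smoothed cost, and its guarantees carry an error set by that radius. A model predictive controller (MPC), however, is unchanged when all its weights are multiplied by the same positive constant. We ask what the optimizer does with this redundant scale. Under Gaussian sampling, it drives the scale to infinity and thereby removes its own smoothing error. For every fixed radius and every initial point, a two-rollout gray-box scheme almost surely reaches exact Clarke stationarity in the limit. This holds for every locally Lipschitz scale-invariant cost, with noisy evaluations and an arbitrarily wrong model. The reason is that the smoothed gradient flow preserves a weighted volume. We also determine the sharp growth exponent of the scale, and show that sampling from a ball can instead lead to nearly the worst controller.

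## 1. Introduction

Zuliani, Balta and Lygeros (2025) tune the weights of an MPC for an unknown plant by blending a model-based gradient with a finite difference of fixed radius $\delta$. Their target is Goldstein $\delta$-stationarity, and they regard Clarke stationarity as unattainable with the available information. For a general objective this is natural, since the finite difference estimates the gradient of a smoothed cost.

Their objective has more structure. Up to regularization and slack terms, the weights are quadratic in the parameter $\theta$, so $\theta$ and $c\theta$ define the same controller. The perturbation felt by the controller therefore has size $\delta/\|\theta\|$, a quantity that the algorithm itself can change. *Does it shrink this effective radius on its own?*

We prove that it does when both rollouts are sampled from a Gaussian and the iterates are not projected. The effective radius decreases with no schedule and no adaptation rule, and the limiting controllers are Clarke critical for the true cost. The main difficulty is that the smoothed cost may have degenerate and non-isolated critical points. We exclude all of them at once, by showing that the iteration cannot concentrate probability on a bounded set of measure zero.

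**Related work:** At a fixed radius, guarantees for Lipschitz costs concern Goldstein stationarity (Lin et al., 2022; Kornowski and Shamir, 2024) or retain a radius-dependent error (Paul and Bhatnagar, 2025). Exact stationarity is obtained by making the radius vanish, from Kiefer and Wolfowitz (1952) to Ermoliev et al. (1995) and Wang et al. (2026). The gray-box blend is due to He et al. (2024).

Two lines of work are closest to ours. Iwakiri et al. (2022) treat the Gaussian radius as a decision variable and observe, through the heat equation, that the joint minimum has radius zero. Their convergence analysis assumes a smooth objective and forces the radius to decay geometrically. Arora et al. (2019) show that scale invariance tunes the effective *stepsize* of first-order methods. There the norm grows by a term quadratic in the stepsize, and it stays bounded for square-summable steps. Here the growth is a first-order effect.

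Classical saddle avoidance requires linear instability (Pemantle, 1990), which we do not have. We borrow instead the idea, familiar in game dynamics, that volume preservation obstructs convergence (Flokas et al., 2020). Our weight is the classical one for self-similar solutions of the heat equation (Escobedo and Kavian, 1987). To our knowledge, exact convergence at a fixed radius through this mechanism is new.

**Notation:** $\mathbb B$ and $\mathbb S$ denote the closed unit ball and the unit sphere of $\mathbb R^n$, with $n\ge2$. For $\theta\neq0$ we write $\omega(\theta)=\theta/\|\theta\|$. The positive constants $K$ and $c$ may change from line to line. In pathwise arguments they may depend on the sample path.

**Outline:** Sections 2–4 set up the problem and the estimator. Section 5 contains the convergence and rate theorems, and Section 6 treats ball sampling.

## 2. Preliminaries

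The Clarke subdifferential $\partial_c\mathcal C$ of a locally Lipschitz function is locally bounded and outer semicontinuous. Its values are compact and convex, and they contain the gradient wherever it exists. A point is *Clarke critical* if $0\in\partial_c\mathcal C(\theta)$.

We use three standard facts.

- **Almost supermartingales** (Robbins and Siegmund, 1971). Let $X_k,Y_k\ge0$ be adapted, with $\mathbb EX_0<\infty$ and $\mathbb E[X_{k+1}\mid\mathcal F_k]\le X_k-Y_k+\beta_k$ for summable constants $\beta_k\geq 0$. Then $X_k$ converges almost surely and $\mathbb E\sum_kY_k<\infty$.
- **Analytic functions.** The critical set of a nonconstant real-analytic function $\Phi$ on $\mathbb R^n$ is Lebesgue-null. For each $\bar\theta$ and each $\vartheta<1$ close enough to $1$, we have $|\Phi-\Phi(\bar\theta)|^\vartheta\le K\|\nabla\Phi\|$ near $\bar\theta$ (Łojasiewicz, 1965).
- **Area formula.** If $\Psi$ is a locally Lipschitz map from an open subset of $\mathbb R^n$ to $\mathbb R^n$ and $A$ is null, then $\det D\Psi=0$ almost everywhere on $\Psi^{-1}(A)$.

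## 3. Problem Formulation

An unknown plant $x_{t+1}=f(x_t,u_t)$ is controlled over a finite horizon by $u_t=\operatorname{MPC}(x_t,\theta)$, where the MPC predicts with a model $g$. We minimize the closed-loop cost $\mathcal C(\theta)$, which includes any penalty on constraint violations.

Consider the weights
$$
Q=\operatorname{diag}(p_Q^2)+\epsilon\|\theta\|^2I,\qquad R=\operatorname{diag}(p_R^2)+\epsilon\|\theta\|^2I,\qquad P=L_PL_P^\top+\epsilon\|\theta\|^2I,
$$
where $\theta$ collects $p_Q$, $p_R$ and the entries of the triangular matrix $L_P$. Any slack penalties are also taken proportional to $\|\theta\|^2$. This is the parameterization of Zuliani et al. (2025) with its constant terms made homogeneous. Replacing $\theta$ by $c\theta$ multiplies the MPC objective by $c^2$ and leaves the closed loop unchanged. We use only the following property.

**Assumption 1.** The function $\mathcal C:\mathbb R^n\setminus\{0\}\to\mathbb R$ is locally Lipschitz and nonconstant, and $\mathcal C(c\theta)=\mathcal C(\theta)$ for all $c>0$.

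Neither definability nor path-differentiability is required. By compactness of $\mathbb S$, the function $\mathcal C$ is bounded and there is $L>0$ such that
$$
|\mathcal C(z)-\mathcal C(\theta)|\le \frac{2L\|z-\theta\|}{\|\theta\|},\qquad \|\nabla\mathcal C(z)\|\le \frac{L}{\|z\|},\qquad \langle\nabla\mathcal C(z),z\rangle=0. \tag{1}
$$
The last two relations hold at every point of differentiability. Our target is the compact set
$$
\operatorname{crit}\mathcal C=\{\omega\in\mathbb S:\ 0\in\partial_c\mathcal C(\omega)\}.
$$

## 4. Gradient Estimation

Fix $\delta>0$. At iteration $k$ we run the closed loop at
$$
z_k=\theta_k+\delta v_k,\qquad z_k'=\theta_k+\delta v_k',
$$
where all the $v_k,v_k'$ are independent standard Gaussian vectors. The two rollouts give a model-based and a model-free direction,
$$
d_{k,1}=J(z_k),\qquad d_{k,2}=\frac{\mathcal C(z_k')-\mathcal C(z_k)+\zeta_k}{2\delta^2}\,(z_k'-z_k). \tag{2}
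$$
Here $\zeta_k$ is the measurement error of the cost difference.

**Assumption 2.** The map $J:\mathbb R^n\to\mathbb R^n$ is bounded and Borel. The errors $\zeta_k$ are i.i.d., bounded, centered, and independent of the Gaussian samples.

For example, $J$ may be obtained by backpropagating through $g$ and clipping the result. It need not be continuous or accurate. The case $\zeta_k=0$ is allowed.

The mean of $d_{k,2}$ is the gradient at $\theta_k$ of the Gaussian smoothing (Nesterov and Spokoiny, 2017)
$$
\Phi(\theta)=\mathbb E\,\mathcal C(\theta+\delta v).
$$
Replacing $\theta$ by $\theta/\delta$, the stepsizes by their multiples by $\delta^{-2}$, and $J$ by $\delta J(\delta\,\cdot)$ preserves all our hypotheses. **We therefore take $\delta=1$ in all lemmas and proofs outside Section 6.**

**Lemma 1.** Under Assumption 1, the following hold.

(a) $\Phi$ is bounded, real-analytic and nonconstant, and
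$$
\|\nabla\Phi(\theta)\|+\|\nabla^2\Phi(\theta)\|\le \frac K{1+\|\theta\|},\qquad |\Phi(\theta)-\mathcal C(\theta)|\le \frac K{\|\theta\|}.
$$

(b) $\Delta\Phi(\theta)+\langle\theta,\nabla\Phi(\theta)\rangle=0$ for all $\theta$.

(c) If $\bar\omega\in\mathbb S\setminus\operatorname{crit}\mathcal C$, there are $c>0$ and $\rho\in(0,1/4)$ such that $\|\nabla\Phi(\theta)\|\ge c/\|\theta\|$ whenever $\|\omega(\theta)-\bar\omega\|\le\rho$ and $\|\theta\|$ is large enough.

*Proof.* (a) The convolution of a bounded function with a Gaussian is analytic. For any constant $b$,
$$
\nabla\Phi(\theta)=\mathbb E[(\mathcal C(\theta+v)-b)v],\qquad \nabla^2\Phi(\theta)=\mathbb E[(\mathcal C(\theta+v)-b)(vv^\top-I)]. \tag{3}
$$
The bounds follow from boundedness of $\mathcal C$ and from (1), taking $b=\mathcal C(\theta)$. In particular $\Phi(r\omega)\to\mathcal C(\omega)$ as $r\to\infty$, so $\Phi$ is nonconstant.

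(b) The function $U(\theta,t)=\mathbb E\,\mathcal C(\theta+\sqrt t\,v)$ solves $\partial_tU=\frac12\Delta U$. Scale invariance gives $U(\theta,t)=\Phi(\theta/\sqrt t)$. Evaluate the equation at $t=1$.

(c) The function $\mathcal C$ is locally absolutely continuous on every line missing the origin, and $1/\|z\|$ is locally integrable because $n\geq2$. Hence $\nabla\Phi(\theta)=\mathbb E\nabla\mathcal C(\theta+v)$. The integral $\int e^{-\|v\|^2/4}\|\theta+v\|^{-1}dv$ is bounded uniformly in $\theta$, so for every $\rho>0$,
$$
\nabla\Phi(\theta)=\mathbb E\big[\nabla\mathcal C(\theta+v)\,\mathbf 1_{\|v\|\le\rho\|\theta\|}\big]+O\big(e^{-\rho^2\|\theta\|^2/4}\big). \tag{4}
$$
By separation and outer semicontinuity, there are a unit vector $e$, a constant $c>0$ and $\rho\in(0,1/4)$ with $\langle e,\nabla\mathcal C\rangle\ge2c$ almost everywhere on $\bar\omega+2\rho\mathbb B$. Since
$$
\|\theta\|\,\nabla\mathcal C(\theta+v)=\nabla\mathcal C\big(\omega(\theta)+v/\|\theta\|\big),
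$$
the claim follows from (4). ∎

Identity (b) says that $\operatorname{div}(e^{\|\theta\|^2/2}\nabla\Phi)=0$. Thus the gradient flow of $\Phi$ preserves the measure
$$
m(d\theta)=e^{\|\theta\|^2/2}\,d\theta .
$$

## 5. Proposed Algorithm

Starting from any $\theta_0\in\mathbb R^n$, we iterate without projection:
$$
d_k=\eta_kd_{k,1}+(1-\eta_k)d_{k,2},\qquad \theta_{k+1}=\theta_k-\alpha_kd_k. \tag{5}
$$
The deterministic sequences $\alpha_k>0$ and $\eta_k\in[0,1]$ satisfy the conditions of Zuliani et al. (2025):
$$
\sum_k\alpha_k=\infty,\qquad \sum_k\beta_k<\infty,\qquad\text{where } \beta_k:=\alpha_k^2+\alpha_k\eta_k. \tag{6}
$$
The output $\hat\theta_k$ is an iterate of largest norm among $\theta_0,\dots,\theta_k$, that is, one with the smallest effective radius so far.

For statements about the last iterate, we set $t_k=\sum_{j\le k}\alpha_j$ and also require
$$
\sum_k(\alpha_k^2+\alpha_k\eta_k^2)\,t_k^p<\infty\quad\text{for some }p>1. \tag{7}
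$$
Both conditions hold for $\alpha_k=(k+1)^{-a}$ and $\eta_k=(k+1)^{-b}$ with $2/3<a\le1$ and $a+b>1$. They also hold for the three blended schedules in the quadcopter experiment of Zuliani et al. (2025).

### 5.1 Convergence to Clarke Critical Points

**Theorem 1.** Let Assumptions 1 and 2 and condition (6) hold. For every $\delta>0$ and every $\theta_0$, almost surely:

1. $\|\hat\theta_k\|\to\infty$.
2. $\operatorname{dist}(\omega(\hat\theta_k),\operatorname{crit}\mathcal C)\to0$.
3. The cost $\mathcal C(\hat\theta_k)$ and the mean rollout cost $\Phi(\theta_k)$ converge to the same Clarke critical value of $\mathcal C$.

If (7) also holds, these statements remain true with $\hat\theta_k$ replaced by $\theta_k$.

We prepare the proof with four lemmas, all under Assumptions 1 and 2 and condition (6). Let $\mathcal F_k$ be generated by the samples drawn before step $k$, and put $\xi_k=d_k-\nabla\Phi(\theta_k)$.

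**Lemma 2.** Almost surely, $\sum_k\alpha_k\xi_k$ converges and $\Phi(\theta_k)$ has a limit $\Phi_\infty$. Moreover,
$$
\mathbb E\sum_k\alpha_k\|\nabla\Phi(\theta_k)\|^2<\infty.
$$

*Proof.* By (2) and (3),
$$
\|\mathbb E[\xi_k\mid\mathcal F_k]\|\le K\eta_k,\qquad \mathbb E[\|\xi_k\|^2\mid\mathcal F_k]\le K. \tag{8}
$$
So $\sum_k\alpha_k\xi_k$ is an $L^2$-bounded martingale plus an absolutely convergent series. Since $\nabla\Phi$ is bounded and Lipschitz,
$$
\mathbb E[\Phi(\theta_{k+1})\mid\mathcal F_k]\le\Phi(\theta_k)-\alpha_k\|\nabla\Phi(\theta_k)\|^2+K\beta_k.
$$
Apply the Robbins–Siegmund theorem to $\Phi(\theta_k)-\inf\Phi$. ∎

The key step is that the random iteration inherits the invariance of $m$, up to summable errors. Let $\mathsf P_k(\theta,\cdot)$ be the law of $\theta_{k+1}$ given $\theta_k=\theta$.

**Lemma 3.** For every $r>0$ there are $K_r$ and $k_r$ such that, for all $k\ge k_r$ and all Borel sets $A\subseteq r\mathbb B$,
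$$
\int \mathsf P_k(\theta,A)\,m(d\theta)\le(1+K_r\beta_k)\,m(A).
$$

*Proof.* By (2), we have $d_k=D(z_k,z_k',\zeta_k)$ for a Borel function $D$ that depends on $k$ but *not on $\theta_k$*. This is why we perturb both rollouts. The integral equals
$$
(2\pi)^{-n}\,\mathbb E_\zeta\iiint\mathbf 1_A\big(\theta-\alpha_kD(z,z',\zeta)\big)\,e^{H(\theta)}\,d\theta\,dz\,dz',
$$
where $H(\theta)=\frac12(\|\theta\|^2-\|z-\theta\|^2-\|z'-\theta\|^2)$. For fixed $(z,z',\zeta)$, the substitution $\theta=y+\alpha_kD$ is a translation, and
$$
H(y+\alpha_kD)=H(y)+\alpha_k\langle D,z+z'-y\rangle-\tfrac12\alpha_k^2\|D\|^2.
$$
Drop the last term, apply Tonelli's theorem, and write $z=y+v$ and $z'=y+v'$. The integral is then at most
$$
\int_A\mathbb E\,e^{\alpha_kX(y)}\,m(dy),\qquad X(y)=\langle D(y+v,y+v',\zeta),\ y+v+v'\rangle,
$$
where $v,v'$ are independent standard Gaussian vectors.

Put $h(v)=\langle y,v\rangle+\|v\|^2-n$, which has mean zero. The model-free part of $X(y)$ is
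$$
\frac{1-\eta_k}{2}\big(\mathcal C(y+v')-\mathcal C(y+v)+\zeta\big)\big(h(v')-h(v)\big).
$$
By independence, (3) and Lemma 1(b), its mean is
$$
(1-\eta_k)\,\mathbb E[\mathcal C(y+v)h(v)]=(1-\eta_k)\big(\langle y,\nabla\Phi(y)\rangle+\Delta\Phi(y)\big)=0.
$$
Consequently, for $\|y\|\le r$ and with $K$ depending on $r$,
$$
|\mathbb EX(y)|\le K\eta_k,\qquad |X(y)|\le K(1+\|v\|^2+\|v'\|^2).
$$
Once $\alpha_kK\le1/4$, the expectation $\mathbb E[X(y)^2e^{\alpha_k|X(y)|}]$ is bounded uniformly in $k$ and $y\in r\mathbb B$. The inequality $e^x\le1+x+x^2e^{|x|}$ now gives $\mathbb Ee^{\alpha_kX(y)}\le1+K_r\beta_k$. ∎

To cover every initial point, we show that the iteration creates a density. Let $E_k$ be the event that $\eta_k<1$ and
$$
|\mathcal C(z_k')-\mathcal C(z_k)+\zeta_k|>L\|z_k\|/\|z_k'\|. \tag{9}
$$

**Lemma 4.** The measure $A\mapsto\mathbb P(E_k,\ \theta_{k+1}\in A)$ is absolutely continuous. For every $r>0$ there is $q_r>0$ such that $\mathbb P(E_k\mid\mathcal F_k)\ge q_r$ whenever $\|\theta_k\|\le r$ and $\eta_k<1$.

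*Proof.* Suppose $\eta_k<1$, and condition on $\theta_k$, $z_k=z\ne0$ and $\zeta_k=\zeta$. Then $\theta_{k+1}$ is an invertible affine function of $\Psi(z_k')$, where
$$
\Psi(z')=b(z')(z'-z),\qquad b(z')=\mathcal C(z')-\mathcal C(z)+\zeta.
$$
At points of differentiability, (1) gives
$$
\det D\Psi=b^{n-1}\big(b+\langle\nabla\mathcal C(z'),z'-z\rangle\big)=b^{n-1}\big(b-\langle\nabla\mathcal C(z'),z\rangle\big).
$$
This is nonzero under (9). Since $z_k'$ has a conditional density, the area formula proves the first claim.

For each $\zeta$, the pairs of nonzero vectors satisfying (9) form an open set. This set is nonempty: since $\mathcal C$ is nonconstant we can choose a pair with $b\ne0$, and then shrink $z$ without changing $b$. Thus the probability of (9) given $\theta_k=\theta$ is positive. It is continuous in $\theta$ and independent of $k$, so it has a positive minimum on $r\mathbb B$. ∎

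The last lemma is needed only for the last iterate. For unbiased gradients it is due to Qiu et al. (2024), building on Tadić (2015). Appendix A adapts their argument to include the model bias.

**Lemma 5.** If (7) holds, then almost surely either $\|\theta_k\|\to\infty$ or $\theta_k$ converges.

**Proof of Theorem 1.** *Step 1: the iterates are unbounded.* Fix $r>0$ and let $\Omega_r=\{\sup_k\|\theta_k\|\le r\}$. By (6), $\eta_k<1$ for infinitely many $k$. By Lemma 4 and the conditional Borel–Cantelli lemma, infinitely many $E_j$ occur almost surely on $\Omega_r$. It therefore suffices to prove $\mathbb P(\Omega_r\cap E_j)=0$ for each $j\ge k_r$.

For $k>j$, define
$$
\mu_k(A)=\mathbb P\big(E_j,\ \|\theta_i\|\le r\text{ for }j<i\le k,\ \theta_k\in A\big).
$$
By the Markov property, $\mu_{k+1}$ is the restriction of $\mu_k\mathsf P_k$ to $r\mathbb B$.

Let $\varepsilon>0$. By Lemma 4, $\mu_{j+1}$ has a density with respect to $m$. Truncating this density gives $\mu_{j+1}\le Mm+\nu$, where $M<\infty$ and $\nu$ has mass at most $\varepsilon$. Markov kernels preserve mass, so Lemma 3 and induction yield
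$$
\mu_k(A)\le M'm(A)+\varepsilon\quad\text{for all }k>j,\qquad M'=M\prod_{i>j}(1+K_r\beta_i)<\infty.
$$
Take $A_s=\{\theta\in r\mathbb B:\|\nabla\Phi(\theta)\|\le s\}$ with $s>0$. By Markov's inequality,
$$
\mathbb P(\Omega_r\cap E_j)\le M'm(A_s)+\varepsilon+s^{-2}\,\mathbb E\|\nabla\Phi(\theta_k)\|^2.
$$
By Lemma 2 and $\sum_k\alpha_k=\infty$, the last term tends to zero along a subsequence of $k$. Next, $m(A_s)\to0$ as $s\downarrow0$, because the critical set of $\Phi$ is null. Finally let $\varepsilon\downarrow0$. Taking the union over integers $r$ proves statement 1.

*Step 2: limiting directions at infinity are critical.* Fix a sample path on which the series in Lemma 2 converge. Suppose that
$$
r_j:=\|\theta_{k_j}\|\to\infty,\qquad \omega(\theta_{k_j})\to\bar\omega\notin\operatorname{crit}\mathcal C.
$$
Take $c$ and $\rho$ from Lemma 1(c). For large $j$, every point of the ball $\theta_{k_j}+(\rho r_j/4)\mathbb B$ has direction within $\rho$ of $\bar\omega$ and norm between $r_j/2$ and $2r_j$. Hence $\|\nabla\Phi\|\ge c/(2r_j)$ on this ball.

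Since $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k\|\nabla\Phi(\theta_k)\|^2<\infty$, the iterates leave the ball at a first time $l_j>k_j$. Therefore
$$
\frac{\rho r_j}{4}\le\sum_{k=k_j}^{l_j-1}\alpha_k\|\nabla\Phi(\theta_k)\|+\Big\|\sum_{k=k_j}^{l_j-1}\alpha_k\xi_k\Big\|\le\frac{2r_j}{c}\sum_{k\ge k_j}\alpha_k\|\nabla\Phi(\theta_k)\|^2+o(1).
$$
The right-hand side is $o(r_j)$, a contradiction.

*Step 3: conclusion.* Steps 1 and 2 and compactness of $\mathbb S$ give statement 2. Lemmas 1(a) and 2 give $\mathcal C(\hat\theta_k)=\Phi(\hat\theta_k)+o(1)\to\Phi_\infty$. This limit is the value of $\mathcal C$ at any limiting direction, which proves statement 3.

Under (7), Step 1 excludes the second alternative of Lemma 5. Thus $\|\theta_k\|\to\infty$, and the same arguments apply to the whole sequence. ∎

### 5.2 How Fast the Effective Radius Shrinks

We call $\omega^*\in\mathbb S$ *sharp* if, for some $c>0$,
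$$
\langle\nabla\mathcal C(\omega),\omega-\omega^*\rangle\ge c\,\|\omega-\omega^*\|
$$
at all points of differentiability $\omega\in\mathbb S$ near $\omega^*$. This describes a minimizer at a kink.

**Theorem 2.** Under Assumptions 1 and 2 and condition (6), almost surely $\|\theta_k\|=O(t_k^{1/3})$. If (7) also holds, then almost surely on the event that $\omega(\theta_k)$ converges to a sharp point $\omega^*$,
$$
\|\theta_k\|\asymp t_k^{1/3},\qquad |\mathcal C(\theta_k)-\mathcal C(\omega^*)|=O(t_k^{-1/3}).
$$

*Proof.* Set $y_k=\theta_k-\sum_{j\ge k}\alpha_j\xi_j$. Then $y_k-\theta_k\to0$ and $y_{k+1}=y_k-\alpha_k\nabla\Phi(\theta_k)$.

By Lemma 1, both $\|\nabla\Phi(\theta)\|$ and $|\langle\theta,\nabla\Phi(\theta)\rangle|=|\Delta\Phi(\theta)|$ are at most $K/(1+\|\theta\|)$. Hence $w_k=1+\|y_k\|^2$ eventually satisfies $w_{k+1}\le w_k+K\alpha_kw_k^{-1/2}$. It follows that $w_{k+1}^{3/2}\le w_k^{3/2}+K\alpha_k$, which proves the first claim.

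Now let $\omega^*$ be sharp, and let $\Pi$ be the orthogonal projection onto $(\omega^*)^\perp$. For almost every $z$ with direction near $\omega^*$, (1) and sharpness give
$$
-\langle\omega^*,\nabla\mathcal C(z)\rangle\ge \frac{c\,\|\omega(z)-\omega^*\|}{\|z\|}\ge \frac{c\,\|\Pi z\|}{\|z\|^2}.
$$
Insert this in (4) with $\rho$ small. Pair $v$ with $-v$ and use $\|a+b\|+\|a-b\|\ge\|a\|+\|b\|$. For large $\theta$ with direction near $\omega^*$, we obtain
$$
-\langle\omega^*,\nabla\Phi(\theta)\rangle\ge c\,\frac{1+\|\Pi\theta\|}{\|\theta\|^2}. \tag{10}
$$
On the event in the statement, $s_k=\langle\omega^*,y_k\rangle$ satisfies $s_k/\|\theta_k\|\to1$ by Theorem 1. By (10), eventually $s_{k+1}\ge s_k+c\alpha_k/s_k^2$, so $s_{k+1}^3\ge s_k^3+3c\alpha_k$. This is the matching lower bound. The cost estimate is derived from (10) in Appendix B. ∎

The exponent $1/3$ is attained. For $\mathcal C(\theta)=\|\omega(\theta)-\omega^*\|$, the point $\omega^*$ is sharp and the only other critical direction is $-\omega^*$. Here $\langle\omega^*,\nabla\mathcal C\rangle\le0$ almost everywhere, so $\langle\omega^*,y_k\rangle$ is nondecreasing. Under (7) this excludes $-\omega^*$ as a limiting direction, and the event in Theorem 2 has probability one.

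## 6. Sampling from a Ball Can Fail

The scheme of Zuliani et al. (2025) uses the model-based direction at $\theta_k$ and the estimator
$$
\frac n\delta\big(\mathcal C(\theta_k+\delta v_k)-\mathcal C(\theta_k)\big)v_k,\qquad v_k\text{ uniform on }\mathbb S.
$$
Its mean is $\nabla\mathcal C^\delta(\theta_k)$, where $\mathcal C^\delta(\theta)$ is the average of $\mathcal C$ over $\theta+\delta\mathbb B$ (Flaxman et al., 2005). Removing the projection from that scheme does not suffice for Theorem 1.

Take the scalar plant $x_{t+1}=x_t+u_t$ with an exact model, $x_0=1$, and horizon one. The MPC minimizes $\theta_1^2x_1^2+\theta_2^2u_0^2$, where $\theta=(\theta_1,\theta_2)$. If $\phi$ is the polar angle of $\theta$, then $x_1=\sin^2\phi$. With $y=1-2x_1$, choose the performance cost $4y^3-3y+\varepsilon y$. Then
$$
\mathcal C(\theta)=\cos6\phi+\varepsilon\cos2\phi .
$$

**Proposition 1.** For all small $\varepsilon>0$ and every $\delta>0$, the function $\mathcal C^\delta$ has a nondegenerate local minimizer $\theta^\dagger$ such that
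$$
\nabla\mathcal C(\theta^\dagger)\ne0,\qquad \mathcal C(\theta^\dagger)\ge\max\mathcal C-O(\varepsilon).
$$
Under (6), the ball scheme converges to $\theta^\dagger$ with probability at least $1-K(\|\theta_0-\theta^\dagger\|^2+\sum_k\beta_k)$. This holds without projection, and with projection onto any closed convex set containing $\theta^\dagger$.

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, so that $e^{2ij\phi}=(\theta/\bar\theta)^j$, and suppose $s=\delta^2/\|\theta\|^2<1$. For $w$ uniform on the unit disk, $\mathbb E[w^a\bar w^b]=\mathbf 1_{a=b}/(a+1)$. By binomial expansion, ball smoothing multiplies $\cos2j\phi$ by
$$
\lambda_j(s)=\sum_{a=0}^j\binom ja\binom{-j}a\frac{s^a}{a+1}.
$$
Thus $\mathcal C^\delta=\lambda_3(s)\cos6\phi+\varepsilon\lambda_1(s)\cos2\phi$, where
$$
\lambda_1(s)=1-\tfrac12s,\qquad \lambda_3(s)=1-\tfrac92s+6s^2-\tfrac52s^3.
$$
At $s=3/5$ we have $\lambda_3=-2/25$, $\lambda_3'=0$ and $\lambda_3''=3$. For $\varepsilon=0$, the point $(s,\phi)=(3/5,\pi/3)$ is therefore a local minimizer of $\mathcal C^\delta$ with Hessian $\operatorname{diag}(3,72/25)$. It is also a global maximizer of $\mathcal C$.

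By the implicit function theorem, this minimizer persists for small $\varepsilon$ and moves by $O(\varepsilon)$. At the perturbed point $\theta^\dagger$, the equation $\partial_\phi\mathcal C^\delta=0$ gives
$$
\partial_\phi\mathcal C=-2\varepsilon\,(1-\lambda_1/\lambda_3)\sin2\phi.
$$
This is nonzero because $\lambda_1>0>\lambda_3$ and $\phi$ is close to $\pi/3$.

On a small ball around $\theta^\dagger$, the function $\mathcal C^\delta$ is strongly convex and both update directions are bounded. Until the iterates leave this ball, $X_k=\|\theta_k-\theta^\dagger\|^2$ satisfies
$$
\mathbb E[X_{k+1}\mid\mathcal F_k]\le X_k-c\alpha_kX_k+K\beta_k.
$$
Projection preserves this inequality. Stopping at the exit time and applying Markov's inequality bounds the exit probability by $K(X_0+\sum_k\beta_k)$. If there is no exit, the Robbins–Siegmund theorem for the stopped process and $\sum_k\alpha_k=\infty$ give $X_k\to0$ almost surely. ∎

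## 7. Conclusions and Future Work

The common scale of the MPC weights has no effect on the controller, but under Gaussian sampling it lets the optimizer eliminate its smoothing error. Any fixed radius yields Clarke stationarity in the limit, even with noisy measurements and a wrong model. The effect is asymptotic, since the effective radius cannot decrease faster than $t_k^{-1/3}$.

We have not proved that the last iterate enjoys these guarantees under (6) alone. Our results also concern the penalized cost and do not certify constraint satisfaction during tuning. Both questions remain for future work.

## Appendix A. Proof of Lemma 5

Let $\Lambda$ be a Lipschitz constant of $\nabla\Phi$, and set $\tau=1/(8\Lambda)$. Since $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$, there are deterministic indices $k_0<k_1<\cdots$ with
$$
h_i:=\sum_{k_i\le k<k_{i+1}}\alpha_k\in[\tau/2,\tau].
$$
Write $a_i=\theta_{k_i}$ and $G_i=\|\nabla\Phi(a_i)\|$, and define
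$$
e_i=\max_{k_i\le l\le k_{i+1}}\Big\|\sum_{k_i\le k<l}\alpha_k\xi_k\Big\|,\qquad b_i=\max_{k_i\le l\le k_{i+1}}\|\theta_l-a_i\|.
$$
By (8), Doob's inequality and the Cauchy–Schwarz inequality,
$$
\mathbb Ee_i^2\le K\sum_{k_i\le k<k_{i+1}}(\alpha_k^2+\alpha_k\eta_k^2).
$$
On the $i$-th window, $t_k\asymp i$ for $i\geq1$. So (7) gives $\sum_ii^pe_i^2<\infty$ almost surely. Since $p>1$, also $\sum_ie_i<\infty$.

Summing (5) over a window gives $b_i\le h_i(G_i+\Lambda b_i)+e_i$. Hence
$$
b_i\le\tfrac87(h_iG_i+e_i),\qquad \|a_{i+1}-a_i+h_i\nabla\Phi(a_i)\|\le\tfrac18b_i+e_i.
$$
Taylor's formula and Young's inequality yield
$$
\Phi(a_{i+1})-\Phi(a_i)\le-h_iG_i^2+G_i\big(\tfrac18b_i+e_i\big)+\tfrac\Lambda2b_i^2\le-\tfrac\tau4G_i^2+K_0e_i^2
$$
for some constant $K_0$. Set
$$
\varepsilon_i=K_0\sum_{j\ge i}e_j^2=O(i^{-p}),\qquad V_i=\Phi(a_i)-\Phi_\infty+\varepsilon_i.
$$
Then
$$
V_i\downarrow0,\qquad V_i-V_{i+1}\ge\tfrac\tau4G_i^2. \tag{11}
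$$
In particular $G_i\to0$ and $b_i\to0$.

If $\|\theta_k\|\not\to\infty$, then $(a_i)$ has an accumulation point $\bar a$, and $\Phi(\bar a)=\Phi_\infty$. Choose a ball $B$ around $\bar a$ on which the Łojasiewicz inequality holds with some $\vartheta\in(1/p,1)$. For $a_i\in B$ we have $V_i^\vartheta\le KG_i+\varepsilon_i^\vartheta$. Thus either $G_i\le\varepsilon_i^\vartheta$, or $0<V_i^\vartheta\le(K+1)G_i$. In the second case, concavity and (11) give
$$
V_i^{1-\vartheta}-V_{i+1}^{1-\vartheta}\ge(1-\vartheta)V_i^{-\vartheta}(V_i-V_{i+1})\ge cG_i.
$$
Since $\sum_i\varepsilon_i^\vartheta<\infty$, it follows that $\sum_{i:\,a_i\in B}G_i<\infty$, and therefore $\sum_{i:\,a_i\in B}b_i<\infty$.

Starting from a large index $i$ with $a_i$ close to $\bar a$, the sequence $(a_i)$ therefore stays in $B$ and has finite length. Since $b_i\to0$, the whole sequence $\theta_k$ converges. ∎

## Appendix B. The Cost Estimate in Theorem 2

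We keep the notation of Appendix A. On the event in Theorem 2, we have $\Phi_\infty=\mathcal C(\omega^*)$ and $\|a_i\|\asymp i^{1/3}$. For large $\theta$ with direction near $\omega^*$, (1), Lemma 1(a) and (10) give
$$
|\Phi(\theta)-\mathcal C(\omega^*)|\le K\,\frac{1+\|\Pi\theta\|}{\|\theta\|}\le K\|\theta\|\,\|\nabla\Phi(\theta)\|.
$$
If $j$ is large and $V_j>2\varepsilon_j$, then $\Phi(a_j)-\Phi_\infty\ge V_j/2$, so $G_j\ge cV_jj^{-1/3}$. By (11),
$$
V_{j+1}\le V_j-cV_j^2j^{-2/3}.
$$
If $V_j>2\varepsilon_j$ for all $j\in[i,2i]$, summing the increments of $1/V_j$ gives $V_{2i}=O(i^{-1/3})$. Otherwise, monotonicity gives $V_{2i}\le2\varepsilon_i=O(i^{-p})$. Hence $V_i=O(i^{-1/3})$.

Finally, for $k$ in the $i$-th window, (1) and Lemma 1(a) give
$$
|\mathcal C(\theta_k)-\mathcal C(\omega^*)|\le V_i+\varepsilon_i+\frac{K(1+b_i)}{\|a_i\|}=O(i^{-1/3})=O(t_k^{-1/3}).\qquad∎
$$
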